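# Inverse-Ackermann Error Terms in the Termination Time of Strongly Connected Linear VASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector addition systems with states (VASS) model concurrent systems and serve as abstractions of programs in resource analysis. For a strongly connected VASS with linear termination complexity $\mathcal L(n)$, Brázdil et al. (LICS 2018) compute a rational $c$ such that $\mathcal L(n)/n\to c$. Their proof bounds the error $cn-\mathcal L(n)$ by $O(\sqrt n)$. We determine all possible orders of this error. First, for every $d\ge2$ we construct a strongly connected VASS with $d$ states and $d$ counters such that $\mathcal L(n)=dn-\Theta(\alpha_d(n))$, where $\alpha_2\approx\log$, $\alpha_3\approx\log^*$, $\alpha_4\approx\log^{**},\dots$ is the inverse-Ackermann hierarchy. Second, we prove that the error of every strongly connected linear VASS of dimension $d$ is bounded, or $\Theta(\alpha_k(n))$ with $2\le k\le d$, or $\Theta(\log\log n)$ with $d\ge3$. All these cases occur, and for fixed $d$ the applicable one is computable in polynomial time. Without strong connectivity, the error can be $\Theta(\sqrt n)$.

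## 1 Introduction

A vector addition system with states (VASS) is a finite automaton equipped with $d$ counters over the non-negative integers. Each transition adds a fixed integer vector to the counters and is enabled when the result is non-negative.

The quantitative analysis of termination asks for the length $\mathcal L(n)$ of a longest computation that starts with all counters at most $n$. Usually only the order of growth of $\mathcal L$ is sought. For strongly connected VASS with $\mathcal L(n)\in O(n)$, Brázdil, Chatterjee, Kučera, Novotný, Velan and Zuleger [2] obtain more: $\mathcal L(n)/n$ tends to the optimum $c$ of a linear program (see also [11]). They schedule an optimal solution in about $\sqrt n$ rounds, which gives

$$cn-O(\sqrt n)\ \le\ \mathcal L(n)\ \le\ cn+O(1).$$

We ask how far this estimate can be improved.

**Our contribution.** We study the *error term* $E(n)=cn-\mathcal L(n)$ of strongly connected linear VASS.

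*Lower bounds.* The error need not be bounded, and it can tend to infinity extremely slowly. For each $d\ge2$, an explicit VASS with $d$ states, $d$ counters and updates in $\{-2,0,1\}$ has $E(n)\in\Theta(\alpha_d(n))$. Another VASS, with three counters, has $E(n)\in\Theta(\log\log n)$.

*Completeness.* These examples exhaust the unbounded error terms of strongly connected linear VASS:

| Dimension | Possible orders of an unbounded error term |
|---|---|
| $1$ | none |
| $2$ | $\log n$ |
| $3$ | $\log n,\ \log\log n,\ \log^*n$ |
| $d\ge4$ | $\log n,\ \log\log n,\ \log^*n,\ \alpha_4(n),\dots,\alpha_d(n)$ |

So the bound $O(\sqrt n)$ improves to $O(\log n)$ and no further. Orders such as $\sqrt{\log n}$ or $\log\log\log n$ never arise. For fixed $d$, the order is computable in polynomial time.

The proofs read a longest computation backwards. Using up large counters with little waste then becomes producing large counters from a small input. This makes the error term the inverse of a growth rate.

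**Motivation and illustration of our results.** The linear program of [2] is dual to the search for a best linear ranking function. Hence $E(n)$ measures, up to an additive constant, how much the best such function overestimates the running time.

```
self-loops:  (-2,1,0)            (1,-2,0)            (1,0,-2)
                q1 <--(-2,0,1)-->   q2 <--(-2,0,0)-->   q3
```
*Figure 1. The VASS $\mathcal A_3$. A double arrow denotes two transitions with the same update.*

In Figure 1, a transition between $q_2$ and $q_3$ lowers the sum of the counters by two, and every other transition lowers it by one. A computation of length close to $3n$ must therefore nearly empty the counters while rarely crossing between $q_2$ and $q_3$.

One way is to empty the third counter at $q_3$, and then to empty the first two by alternating between $q_1$ and $q_2$. This takes $O(\log n)$ alternations, each of which increments the third counter. We have thus passed from $n$ to $O(\log n)$ with constant waste, and we can start again. After $O(\log^*n)$ repetitions the counters are bounded by a constant. Our results show that this is optimal: $\mathcal L(n)=3n-\Theta(\log^*n)$.

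**Related work.** *Termination complexity.* After [2], Leroux [8] characterized polynomial VASS, Zuleger [12] computed the exact degree in the strongly connected case, and Ajdarów and Kučera [1] treated general control graphs. Kučera, Leroux and Velan [7] located $\mathcal L$ in the Grzegorczyk hierarchy and proved gaps between its levels. These results describe $\mathcal L$ up to constant factors or more coarsely, so they do not distinguish between linear VASS. We know of no earlier improvement of the $O(\sqrt n)$ bound, and of no earlier example with unbounded error.

*Techniques.* Read backwards, our examples are weak computers for fast-growing functions in the style of Mayr and Meyer [9], built on doubling loops like those of Hopcroft and Pansiot [5]. Lemma 3 uses the quadratic construction of [2]. Lemmas 4 and 5 form a version of the gap theorems of [8, 7]. We need this version for possibly non-terminating VASS and with witnesses of linear length, so we prove it in full, by an induction on bounded counters in the spirit of Rackoff [10]. Our algorithm uses the zero-cycle decomposition of Kosaraju and Sullivan [6]. In continuous Petri nets, a condition on the reversed net separates reachability from reachability in the limit [3]. Theorem 1 can be viewed as a quantitative analogue for VASS.

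## 2 Preliminaries

Vectors are compared componentwise. We write $\vec n$ for the vector with all entries $n$, and $\mathbf e_i$ for the $i$-th unit vector. A vector is *positive* if all its entries are positive, and *semi-positive* if it is non-negative and non-zero. Constants in $O(\cdot)$ may depend on the VASS.

*Growth rates.* Let $g^{(j)}$ denote the $j$-th iterate of $g$. Put

$$g_0(x)=2x,\quad g_1(x)=x^2,\quad g_2(x)=2^x,\quad g_{k+1}(x)=g_k^{(x)}(2)\ \text{ for }k\ge2,$$

$$\alpha_k(n)=\min\{x\ge1: g_k(x)\ge n\},\qquad \beta_k(n)=\min\{j\ge1: g_k^{(j)}(2)\ge n\},$$

and $\alpha_\infty=\beta_\infty=1$. Then $\beta_0\in\Theta(\log n)$, $\beta_1\in\Theta(\log\log n)$, and $\beta_k=\alpha_{k+1}$ for $k\ge2$. Define

$$2^-=0,\qquad k^-=k-1\ \text{ for }3\le k<\infty,\qquad \infty^-=\infty,$$

so that $\beta_{k^-}\in\Theta(\alpha_k)$ for $2\le k\le\infty$. We use the following elementary facts.

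- **(G1)** Each $g_k$ is increasing, and $g_k(x)\ge2x$ for $x\ge2$. If $k\ge1$ and $x\ge4$, then $g_k(x)\ge x^2$.
- **(G2)** If $k\ge1$ and $x\ge4$, then $g_k^{(x)}(x)\le g_{k+1}^{(3)}(x)$. For all $k\ge0$ and $C\in\mathbb N$, we have $g_k^{(C)}(Cx)<g_{k+1}(x)$ for large $x$.
- **(G3)** The functions $\alpha_k$ ($k\ge1$) and $\beta_k$ ($k\ge0$) are non-decreasing and lie in $O(\sqrt n)$. Multiplying the argument by a constant changes them by at most a constant factor.

### 2.1 Syntax and semantics of VASS

A *VASS* $\mathcal B=(Q,T)$ of dimension $d$ is a finite directed multigraph whose transitions $(p,\mathbf u,q)$ carry *updates* $\mathbf u\in\mathbb Z^d$. States without outgoing transitions are allowed. Let $m_{\mathcal B}\ge1$ be the least positive integer bounding the absolute values of all update entries.

*Paths and cycles.* A *route* is any finite sequence of transitions. It has a *break* wherever the target of one transition differs from the source of the next. A *path* is a route without breaks, and a *cycle* is a non-empty closed path. The *effect* $\mathit{eff}(\pi)$ of a route is the sum of its updates. Its *drop* on a counter is the largest decrease of that counter over all prefixes, including the empty one.

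A *multi-cycle* is a finite multiset of cycles. A *circulation* is a non-negative weighting of $T$ with equal inflow and outflow at every state. Effects extend linearly to both. Every circulation is a non-negative combination of simple cycles. Every path decomposes into simple cycles and fewer than $|Q|$ further transitions. A *tour* of a strongly connected component (SCC) is a cycle through all its states.

*Configurations and computations.* A *configuration* $p\mathbf v\in Q\times\mathbb N^d$ is *$N$-bounded* if $\mathbf v\le\vec N$. A *computation* follows a path from a configuration, adding the updates and keeping all counters non-negative.

*Deleting and storing counters.* The VASS $\mathcal B-X$ is obtained by deleting the counters in $X$ from all updates. For a set $I$ of counters and $b\in\mathbb N$, the VASS $\mathcal B[I,b]$ stores the counters in $I$ in its control. Its states are $Q\times\{0,\dots,b\}^I$, its counters are those outside $I$, and it has a copy of a transition of $\mathcal B$ wherever the stored values stay in range.

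### 2.2 Termination complexity of VASS

The *termination complexity* $\mathcal L(n)$ is the supremum of the lengths of computations from $n$-bounded configurations. By monotonicity, we may assume that the initial vector is $\vec n$. A VASS is *linear* if $\mathcal L(n)\in\Theta(n)$.

We use the following result of [2, Section 3]. If $\mathcal A$ is strongly connected and linear, then the linear program

$$\text{maximize }\ \vec1\cdot\rho\quad\text{over circulations }\rho\text{ with }\mathit{eff}(\rho)\ge-\vec1$$

has a finite optimum $c$, and $\mathcal L(n)/n\to c$. The *error term* of $\mathcal A$ is $E(n)=cn-\mathcal L(n)$.

## 3 Error Terms and Pumping

Let $\mathcal A=(Q,T)$ be a strongly connected linear VASS. The dual program minimizes $\vec1\cdot\mathbf y$ over $\mathbf y\ge\vec0$ and $\mathbf w\in\mathbb Q^Q$, subject to

$$\sigma(t):=\mathbf w(p)-\mathbf w(q)-\mathbf y\cdot\mathbf u-1\ \ge\ 0\qquad\text{for all }t=(p,\mathbf u,q).$$

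By strict complementarity [4], there are rational optimal solutions with

$$\rho(t)>0\iff\sigma(t)=0,\qquad\qquad \mathit{eff}(\rho)(i)=-1\iff\mathbf y(i)>0. \tag{1}$$

Fix any such pair. Call a transition *tight* if $\sigma(t)=0$, and a counter *priced* if $\mathbf y(i)>0$. Summing $\sigma$ along a cycle shows that some counter is priced. For a computation along $t_1\cdots t_\ell$ from $p\vec n$ to $q\mathbf v$, telescoping gives

$$cn-\ell=\sum_{j=1}^{\ell}\sigma(t_j)+\mathbf y\cdot\mathbf v+\mathbf w(q)-\mathbf w(p). \tag{2}$$

In particular, $E$ is bounded from below.

The *reversed tight system* $\mathcal R$ has states $Q$ and only the priced counters. It has a transition $(q,-\mathbf u,p)$, restricted to these counters, for every tight transition $(p,\mathbf u,q)$. We measure its growth by two notions.

**Definition.** Let $\mathcal B$ be a VASS.

- For $1\le k\le\infty$, a set $X$ of counters is *$k$-pumpable* if for every $M\ge1$ there is a route with $O(1)$ breaks, length $O(M)$, drop $O(\alpha_k(M))$ on every counter, and effect at least $M$ on every counter in $X$. The VASS $\mathcal B$ is *$k$-pumpable* if the set of all its counters is.
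- $\mathcal B$ is *$0$-pumpable* if it has a multi-cycle with positive effect.
- For $0\le k<\infty$, $\mathcal B$ is *$k$-tame* if there is $C$ such that, for all large $N$, computations from $N$-bounded configurations stay $g_k^{(C)}(N)$-bounded.

It suffices to check pumpability for large $M$. The system $\mathcal R$ is always $0$-pumpable, since by (1) the reversal of $\rho$ is a circulation of $\mathcal R$ with effect $\vec1$.

**Theorem 1.** *Let $\mathcal A$ be a strongly connected linear VASS with reversed tight system $\mathcal R$.*

*(A) If $\mathcal R$ is $k$-pumpable, where $0\le k\le\infty$, then $|E(n)|\in O(\beta_k(n))$.*

*(B) If $\mathcal R-X$ is $k$-tame, where $0\le k<\infty$ and $X$ is a proper subset of the priced counters, then $E(n)\in\Omega(\beta_k(n))$.*

**Intuition:** By (2), a computation loses time through non-tight transitions and through what it leaves in the priced counters. While all counters are of order $n$, the solution $\rho$ can be followed in a constant number of rounds. All further loss arises on the final approach to zero. Backwards, this approach is a route of $\mathcal R$ that makes small counters large, and each break costs a constant.

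The following lemma iterates a pump. The proofs of all lemmas are in the appendix.

**Lemma 1.** *If $\mathcal B$ is $k$-pumpable, where $0\le k\le\infty$, then for every $M\ge1$ it has a route with $O(\beta_k(M))$ breaks, length $O(M)$, drop $O(1)$, and effect at least $\vec M$.*

**Proof of Theorem 1 (A).** Let $n$ be large and write $\beta=\beta_k(n)$. We construct the end of a long computation first.

*The final part.* For $1\le M\le n$, take the route of $\mathcal R$ given by Lemma 1. Reverse it, and bridge each break by a path of $\mathcal A$ of length less than $|Q|$. We obtain a path $\pi$ of $\mathcal A$ of length at most $CM$, for a constant $C$, with $O(\beta)$ non-tight transitions. On each priced counter, $\mathit{eff}(\pi)\le-M+O(\beta)$, and every suffix of $\pi$ has effect at most $O(\beta)$. Hence the drop of $\pi$ on the priced counters is at most $-\mathit{eff}(\pi)+O(\beta)$.

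Cut $\pi$ at its non-tight transitions and extract the simple cycles of each piece. This gives a circulation $\nu$ on the tight transitions that accounts for all but $O(\beta)$ steps of $\pi$. In particular, $\mathit{eff}(\nu)=\mathit{eff}(\pi)+O(\beta)$.

By (1), some $\eta>0$ bounds from below both $\rho(t)$ for all tight $t$ and $1+\mathit{eff}(\rho)(i)$ for all unpriced $i$. Choose $M=\lfloor\varepsilon n\rfloor$, where $\varepsilon=\min\{1,\eta/(3Cm_{\mathcal A})\}$. Then $\pi$ has length at most $\eta n/(3m_{\mathcal A})$. Thus its drop is at most $\eta n/3$, and $\lambda=n\rho-\nu$ is non-negative, hence a circulation.

*The initial part.* Put

$$\mathbf x=\vec n+\mathit{eff}(\lambda)=n\big(\vec1+\mathit{eff}(\rho)\big)-\mathit{eff}(\nu).$$

On priced counters, $\mathbf x=-\mathit{eff}(\pi)+O(\beta)\ge\varepsilon n-O(\beta)$. On unpriced counters, $\mathbf x\ge2\eta n/3$. So there is a constant $\delta>0$ such that all coordinates on the segment from $\vec n$ to $\mathbf x$ are at least $\delta n$.

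Write $\lambda=\sum_\gamma a_\gamma\gamma$ as a non-negative combination of simple cycles, and fix an integer $r>2cm_{\mathcal A}/\delta$. A *round* is a fixed tour of $\mathcal A$, started at the first state of $\pi$, with $\lfloor a_\gamma/r\rfloor$ copies of each $\gamma$ inserted. It has length $\vec1\cdot\lambda/r+O(1)\le cn/r+O(1)$ and effect $\mathit{eff}(\lambda)/r+O(1)$. Its drop is therefore at most $\delta n/2+O(1)$.

Starting from $\vec n$, each of $r$ successive rounds begins within $O(1)$ of the segment, so all of them can be executed. Together they have length $\vec1\cdot\lambda+O(1)$ and end at $\mathbf x+O(1)$.

*Joining the parts.* At this point the unpriced counters exceed the drop of $\pi$, and the priced counters fall short of it by at most $O(\beta)$. Hence, for an integer constant $C'$, the rounds followed by $\pi$ can be executed with all counters initially equal to $n+C'\beta$. The total length is at least $\vec1\cdot\lambda+\vec1\cdot\nu-O(1)$, so

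$$\mathcal L\big(n+C'\beta_k(n)\big)\ge cn-O(1).$$

For large $N$, take $n=N-C'\beta_k(N)$. Monotonicity gives $\mathcal L(N)\ge cN-O(\beta_k(N))$. ∎

**Proof of Theorem 1 (B).** Take a longest computation from a configuration $p\vec n$, and put $e=\max\{1,\lceil E(n)\rceil\}$. By (2), it has $O(e)$ non-tight steps and ends with all priced counters in $O(e)$.

Read it backwards, keeping only the priced counters outside $X$. It becomes a sequence of $O(e)$ computations of $\mathcal R-X$, separated by single steps that change each counter by at most $m_{\mathcal A}$. The sequence starts $O(e)$-bounded and ends at $\vec n$. Tameness and (G1) give

$$n\le g_k^{(O(e))}\big(O(e)\big)\le g_k^{(O(e))}(2).$$

Thus $\beta_k(n)\in O(e)$. Since $\beta_k(n)\to\infty$, the claim follows. ∎

## 4 Classification of Error Terms

For $d\ge2$, let $\mathcal A_d$ be the $d$-dimensional VASS with states $q_1,\dots,q_d$ and the following transitions, where $\mathbf e_{d+1}=\vec0$:

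- a self-loop at $q_1$ with update $\mathbf e_2-2\mathbf e_1$;
- for $2\le k\le d$, a self-loop at $q_k$ with update $\mathbf e_1-2\mathbf e_k$;
- for $2\le k\le d$, transitions $q_{k-1}\to q_k$ and $q_k\to q_{k-1}$, both with update $\mathbf e_{k+1}-2\mathbf e_1$.

Let $\mathcal C$ be the VASS in Figure 2.

```
self-loops:  (1,-1,-1)           (-1,1,-1)           (-2,0,1)
                 p <--(1,0,-2)-->    q <--(0,0,-2)-->    r
```
*Figure 2. The VASS $\mathcal C$.*

**Results.** We state the classification, the examples and the algorithmic result, and then prove them in this order.

**Theorem 2.** *For every strongly connected linear VASS of dimension $d$, exactly one of the following holds:*

*(A) $E$ is bounded;*

*(B) $E(n)\in\Theta(\alpha_k(n))$ for an integer $k$ with $2\le k\le d$;*

*(C) $d\ge3$ and $E(n)\in\Theta(\log\log n)$.*

*In particular, $|E(n)|\in O(\log n)$.*

**Theorem 3.** *For $d\ge2$, the VASS $\mathcal A_d$ has $\mathcal L(n)=dn-\Theta(\alpha_d(n))$. The VASS $\mathcal C$ has $\mathcal L(n)=3n-\Theta(\log\log n)$. In each dimension $d\ge1$, every case permitted by Theorem 2 occurs.*

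**Theorem 4.** *Given a strongly connected linear VASS with updates in binary, one can compute which case of Theorem 2 holds, including the value of $k$. For every fixed dimension, this takes polynomial time.*

**Proof of Theorem 2.** We show that the two parts of Theorem 1 always meet. First, pumps can be combined.

**Lemma 2.** *Let $1\le k\le\infty$. If $X$ is $k$-pumpable in $\mathcal B$ and $Y$ is $k$-pumpable in $\mathcal B-X$, then $X\cup Y$ is $k$-pumpable in $\mathcal B$. Hence, if $\mathcal B$ is not $k$-pumpable, there is a proper subset $X$ of its counters such that $\mathcal B-X$ has no non-empty $k$-pumpable set.*

The next lemma separates linear from quadratic growth.

**Lemma 3.** *If some SCC of $\mathcal B$ has a multi-cycle with semi-positive effect, then the support of this effect is $1$-pumpable. If, in addition, $\mathcal B$ has at most two counters, then it has a cycle with semi-positive effect. If no SCC has such a multi-cycle, then $\mathcal B$ is $0$-tame.*

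Faster pumps arise by iterating slower ones while some counters stay in a bounded range. For $2\le k\le\infty$, a *$k$-seed* of $\mathcal B$ is a $k^-$-pumpable VASS of the form $\mathcal S[I,b]$, where $\mathcal S$ is an SCC of $\mathcal B$ and $I$ is a proper subset of the counters.

**Lemma 4.** *If $\mathcal S[I,b]$ is a $k$-seed of $\mathcal B$, then the set of counters outside $I$ is $k$-pumpable in $\mathcal B$.*

Conversely, growth is limited when there is no seed.

**Lemma 5.** *For all $d\ge1$ and $2\le k<\infty$ there is a positive integer $C=C(d,k)$ with the following property. Let $\mathcal B=(Q,T)$ have at most $d$ counters, and assume that*

*(i) $\mathcal B$ has no $k$-seed, or*

*(ii) $\mathcal B$ has at most $k$ counters and no $\infty$-seed.*

*If $x\ge\max\{4,|Q|,m_{\mathcal B}\}$, then every computation from an $x$-bounded configuration stays $g_{k-1}^{(C|Q|)}(x)$-bounded. In particular, $\mathcal B$ is $(k-1)$-tame.*

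Note that the support of a semi-positive cycle effect is $\infty$-pumpable, by repeating the cycle.

If $\mathcal R$ is $\infty$-pumpable, then $E$ is bounded by Theorem 1 (A). This covers $d=1$, where a multi-cycle with positive effect contains a cycle with positive effect.

Now let $d\ge2$ and suppose that $\mathcal R$ is not $\infty$-pumpable. Lemma 2 gives a proper subset $X$ such that $\mathcal R-X$ has no non-empty $\infty$-pumpable set. If $d=2$, then $\mathcal R-X$ is $0$-tame by Lemma 3. If $d\ge3$, it is $(d-1)$-tame by Lemmas 4 and 5 (ii). Together with Theorem 1 (B), this shows that

$$\mathcal R-X\text{ is }d^-\text{-tame},\qquad E(n)\in\Omega(\beta_{d^-}(n))=\Omega(\alpha_d(n)). \tag{3}$$

Let $j$ be the largest number in $\{0,\dots,d^-\}$ such that $\mathcal R$ is $j$-pumpable. We claim that $E\in\Theta(\beta_j)$. The upper bound is Theorem 1 (A). If $j=d^-$, the lower bound is (3).

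If $j<d^-$, then $\mathcal R$ is not $(j+1)$-pumpable. By Lemma 2, there is a proper subset $X'$ such that $\mathcal R-X'$ has no non-empty $(j+1)$-pumpable set. This VASS is $j$-tame, by Lemma 3 if $j=0$ and by Lemmas 4 and 5 (i) if $j\ge1$. Theorem 1 (B) gives the lower bound.

Finally, $j=0$ gives case (B) with $k=2$. The value $j=1$ requires $d\ge3$ and gives case (C). A value $2\le j\le d-1$ gives case (B) with $k=j+1$. These orders of growth are pairwise different. ∎

**Proof of Theorem 3.** All the systems are strongly connected. Every transition lowers the sum of the counters by one, except for one pair of transitions that lower it by two. This pair is $q_{d-1}\leftrightarrow q_d$ in $\mathcal A_d$ and $q\leftrightarrow r$ in $\mathcal C$. Hence the systems are linear, and $\mathbf y=\vec1$, $\mathbf w=\vec0$ is a dual solution whose only non-tight transitions are this pair.

*Optimality.* In each system, $-\vec1$ lies in the interior of the cone generated by the self-loop updates:

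- For $\mathcal A_d$, the cone contains $2(\mathbf e_2-2\mathbf e_1)+(\mathbf e_1-2\mathbf e_2)=-3\mathbf e_1$, and therefore every $-\mathbf e_k$.
- For $\mathcal C$, the three updates are linearly independent, and their combination with weights $\frac32,\frac12,1$ is $-\vec1$.

Give every tight transition the same small positive rational weight. This is a circulation, and by adding weight to the self-loops we can make its effect exactly $-\vec1$. Its total weight then equals the dimension, which is also the dual value. So both solutions are optimal and satisfy (1), and $c$ is the dimension.

*The upper bound for $\mathcal A_d$.* Let $\mathcal R_d$ be the reversed tight system of $\mathcal A_d$. We show by induction that $\mathcal R_d$ is $d^-$-pumpable. For $d=2$ this holds for every reversed tight system.

In $\mathcal R_{d+1}$, the states $q_1,\dots,q_d$ form an SCC $\mathcal S$, and $\mathcal S[\{d+1\},0]$ is exactly $\mathcal R_d$. By the induction hypothesis this is a $d$-seed, so $\{1,\dots,d\}$ is $d$-pumpable by Lemma 4. Once these counters are deleted, the loop at $q_{d+1}$ has positive effect. By Lemma 2, $\mathcal R_{d+1}$ is $d$-pumpable, and $d=(d+1)^-$. Theorem 1 (A) now gives $E\in O(\alpha_d)$ for every $\mathcal A_d$.

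*The lower bound for $\mathcal A_d$.* No cycle of $\mathcal R_d$ has non-negative effect. This is clear for a cycle that stays in one state. For any other cycle, let $q_k$ be its state of largest index, so that $2\le k<d$. The cycle uses a transition between $q_{k-1}$ and $q_k$, which decrements counter $k+1$. Only the loop at $q_{k+1}$ increments that counter.

By the lemmas of Dickson and König, each configuration of $\mathcal R_d$ therefore reaches only finitely many others. Routes with bounded drop and boundedly many breaks thus have bounded effect. So $\mathcal R_d$ is not $\infty$-pumpable, and (3) gives $E\in\Omega(\alpha_d)$.

*The system $\mathcal C$.* In its reversed tight system $\mathcal R$, the loops at $p$ and $q$ lie in one SCC and sum to $(0,0,2)$. So $\{3\}$ is $1$-pumpable by Lemma 3. After deleting counter 3, the loop at $r$ has effect $(2,0)$. After also deleting counter 1, the loop at $p$ has positive effect. By Lemma 2, $\mathcal R$ is $1$-pumpable.

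Consider a computation of $\mathcal R$ from an $N$-bounded configuration. At $r$, it has at most $N$ steps. Within $\{p,q\}$, the sum of the first two counters never increases, and it decreases at each change of state. So there are at most $2N$ changes of state, and at most $2N$ consecutive loop steps. All counters stay in $O(N^2)$, so $\mathcal R$ is $1$-tame. Theorem 1 gives $E\in\Theta(\log\log n)$.

Finally, a single self-loop with update $-1$ has $E=0$, and adding unused counters does not change $\mathcal L$. This realizes all remaining cases. ∎

**Proof of Theorem 4.** We may assume $d\ge2$. A pair satisfying (1), and hence $\mathcal R$, can be computed in polynomial time by linear programming. For $1\le k<\infty$ we have:

$$\text{a }(k-1)\text{-tame VASS has no non-empty }k\text{-pumpable set.} \tag{4}$$

Indeed, the route for $M=g_k(x)$ would give $g_k(x)\le g_{k-1}^{(C)}(Cx)$ for a constant $C$ and all large $x$, contrary to (G2).

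By (3) and (4), $\mathcal R$ is $\infty$-pumpable if and only if it is $d$-pumpable. By the proof of Theorem 2, it thus suffices to decide $k$-pumpability for $1\le k\le d$. Lemma 2 allows a greedy procedure: if $X$ is $k$-pumpable in $\mathcal B$, then $\mathcal B$ is $k$-pumpable if and only if $\mathcal B-X$ is.

For $k=1$, use linear programming to look in each SCC for a circulation with semi-positive effect. Delete the support of that effect and repeat. By Lemma 3 and (4), the answer is yes exactly when all counters get deleted.

For the other values of $k$ we solve a more general problem. Call a pair $(\mathcal G,I)$ *$k$-pumpable* if $\mathcal G[I,b]$ is $k$-pumpable for some $b$, and hence for all larger $b$.

An *$I$-component* of $\mathcal G$ is a maximal subgraph whose transitions are exactly those of some cycle with zero effect on $I$. As in [6], the $I$-components can be found in polynomial time. Split the graph into SCCs, discard every transition that occurs in no circulation of its SCC with zero effect on $I$, and repeat until nothing changes.

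**Lemma 6.** *Let $I$ be a proper subset of the counters of $\mathcal G$.*

*(a) The pair $(\mathcal G,I)$ is $0$-pumpable if and only if there are circulations on the $I$-components, each with zero effect on $I$, whose total effect is positive outside $I$.*

*(b) Let $2\le k<\infty$. Some $\mathcal G[I,b]$ has a non-empty $k$-pumpable set if and only if $(\mathcal H,J)$ is $k^-$-pumpable for some $I$-component $\mathcal H$ and some proper subset $J\supseteq I$ of the counters. In that case, the set of counters outside $J$ is $k$-pumpable in $\mathcal G[I,b]$ for large $b$.*

Part (a) is a linear program. For $k\ge2$, answer yes if no counters lie outside $I$. Otherwise, search recursively for $(\mathcal H,J)$ as in (b). If there is none, answer no. If there is one, delete the counters outside $J$ from $\mathcal G$ and continue.

Start this procedure on $(\mathcal R,\emptyset)$. Each call makes at most $2^d|Q|$ calls with smaller $k$ and one call with fewer counters. The recursion depth is at most $2d$, so the running time is polynomial for fixed $d$. ∎

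**Non-strongly connected VASS.** Theorem 2 needs strong connectivity. Consider states $s,p,q$ with the following transitions:

- self-loops $(-1,0,0)$ and $(0,-1,0)$ at $s$, and a transition $s\to p$ with update $(0,0,-1)$;
- self-loops $(-1,1,-1)$ at $p$ and $(1,-1,-1)$ at $q$;
- transitions $p\leftrightarrow q$ with update $(0,0,-2)$.

A computation from $\vec n$ that switches $j$ times between $p$ and $q$ and ends with counters $(x,y,z)$ has length $3n-e$, where $e=j+x+y+z$. The sum of the first two counters is constant within $\{p,q\}$. Hence

$$n\le z+1+2j+(j+1)(x+y),$$

which forces $e\in\Omega(\sqrt n)$. Conversely, leave $s$ with the first two counters equal to $\lceil\sqrt n\rceil$ and $0$, and run each loop as long as possible before switching. This gives $e\in O(\sqrt n)$. So this linear VASS has $\mathcal L(n)=3n-\Theta(\sqrt n)$.

## 5 Conclusions

For strongly connected linear VASS, the estimate $cn$ of [2] is accurate up to $O(\log n)$, and we have listed all possible orders of the error in every dimension. Two questions remain open. The first is whether the order can be computed in polynomial time when the dimension is part of the input. The second is which error terms occur without strong connectivity.

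# Technical Appendix

## A Proof of Lemma 1

For $k=\infty$, this is the definition. Let $k$ be finite. For every $M$ above a constant $M_0\ge2$, we give a number $M'<M$ and a route with $O(1)$ breaks and length $O(M)$. The route has drop at most $M'$ and takes every counter from $M'$ to at least $M$.

If $k=0$, take a multi-cycle with positive effect and total length $a$. Repeat each of its cycles $h=\lfloor M/(am_{\mathcal B}+1)\rfloor$ times in a row. The drop is at most $ham_{\mathcal B}\le M-h$, and the effect is at least $h$ on every counter. Put $M'=M-h$.

If $k\ge1$, take the route from the definition, and let $M'=C\alpha_k(M)$ bound its drop. For large $M$, (G3) gives $M'\le M/2$ and $(M')'\le\alpha_k(M)$.

Iterate $M\mapsto M'$ until the value is at most $M_0$. For $k=0$, this takes $O(\log M)$ steps. For $k\ge1$, it takes $O(\beta_k(M))$ steps, because $\beta_k(M)$ applications of $\alpha_k$ bring $M$ down to at most $2$.

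Concatenate the corresponding routes in increasing order of their parameters. The parameters grow at least geometrically, so the total length is $O(M)$. The concatenation has drop at most $M_0$ and effect at least $M-M_0$ on every counter. Replacing $M$ by $M+M_0$ finishes the proof. ∎

## B Proof of Lemma 2

Let $M$ be large, and let $\tau$ be the route for $Y$ with parameter $2M$, viewed as a route of $\mathcal B$. Its length is $O(M)$, so its drop on $X$ is at most $CM$ for an integer constant $C$. Let $\pi$ be the route for $X$ with parameter $(C+1)M$. By (G3), its drop is $O(\alpha_k(M))$.

The route $\pi\tau$ has $O(1)$ breaks and length $O(M)$. On $X$, every prefix that contains all of $\pi$ has effect at least $M$. Outside $X$, the drop is at most the sum of the two drops, which is $O(\alpha_k(M))$. On $Y$, the effect is at least $2M-O(\alpha_k(M))\ge M$. So $X\cup Y$ is $k$-pumpable.

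For the second statement, take a maximal $k$-pumpable set $X$. One exists because the empty set is $k$-pumpable. ∎

## C Proof of Lemma 3

Let $\mu$ be a multi-cycle with semi-positive effect in an SCC, and put $r=\lceil\sqrt{2M}\rceil$. Insert $r$ copies of $\mu$ into a tour of the SCC. The resulting cycle has length $O(r)$. Its effect is at least $-O(1)$ on every counter and at least $r-O(1)$ on the support of $\mathit{eff}(\mu)$. Repeating it $r$ times gives a path of length $O(M)$ and drop $O(\sqrt M)$. For large $M$, its effect on the support is at least $M$.

Suppose also that there are at most two counters. If $\mathit{eff}(\mu)$ is positive, inserting many copies of $\mu$ into a tour gives a cycle with positive effect. Otherwise, by symmetry, $\mathit{eff}(\mu)=(0,a)$ with $a>0$. If all cycles of $\mu$ have zero effect on the first counter, one of them has semi-positive effect. If not, one of them has positive effect on the first counter. Adding it to many copies of $\mu$ gives a multi-cycle with positive effect, and we conclude as before.

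Finally, suppose that no SCC has a multi-cycle with semi-positive effect. By Farkas' lemma, each SCC has a positive vector $\mathbf z$ with $\mathbf z\cdot\mathit{eff}(\gamma)\le0$ for all its simple cycles $\gamma$. Along a computation inside that SCC, $\mathbf z\cdot\mathbf v$ increases by at most a constant. So an $N$-bounded configuration leads only to $O(N)$-bounded ones. A computation visits at most $|Q|$ SCCs, so $\mathcal B$ is $0$-tame. ∎

## D Proof of Lemma 4

Apply Lemma 1 to $\mathcal S[I,b]$ with parameter $2M$. The route has $O(\beta_{k^-}(M))=O(\alpha_k(M))$ breaks. View it as a route of $\mathcal S$. Within each of the original unbroken pieces, a counter in $I$ changes by at most $b$. So the drop on $I$ is $O(\alpha_k(M))$.

Bridge each break by a path of $\mathcal S$ of bounded length. The result is a path of length $O(M)$ with drop $O(\alpha_k(M))$ on every counter. Outside $I$, its effect is at least $2M-O(\alpha_k(M))$, which is at least $M$ for large $M$. ∎

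## E Proof of Lemma 5

Fix $d$ and use induction on $k$. All constants in this proof depend only on $d$ and $k$. Put $\kappa=k$ in case (i) and $\kappa=\infty$ in case (ii), so that $\mathcal B$ has no $\kappa$-seed.

First, $\mathcal B$ has no cycle with semi-positive effect. Suppose it had one in an SCC $\mathcal S$, and let $I$ be the set of counters on which its effect is zero. For large $b$, it would lift to a cycle of $\mathcal S[I,b]$ with positive effect. That VASS would be a $\kappa$-seed.

It suffices to bound a computation inside one SCC $\mathcal S$ by $g_{k-1}^{(C')}(x)$ for a constant $C'$. Indeed, a general computation visits at most $|Q|$ SCCs, and by (G1) a step between two of them is absorbed by one more application of $g_{k-1}$. So fix a computation in $\mathcal S$ from an $x$-bounded configuration.

*Claim.* There is a constant $C''$ with the following property. If $I$ is a proper subset of the counters, $b\ge x$, and the counters in $I$ stay at most $b$ along the computation, then some counter outside $I$ stays at most $g_{k-1}^{(C'')}(b)$.

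Starting from $I=\emptyset$ and $b=x$, at most $d$ applications of the claim bound all counters, with $C'=dC''$.

To prove the claim, let $\mathcal B'=\mathcal S[I,b]$. It has at most $b(b+1)^d\le s:=b^{2d+1}$ states, and our computation lifts to it.

*Case 1: $\mathcal B'$ is not $0$-pumpable.* By Farkas' lemma, there is a semi-positive $\mathbf z$ with $\mathbf z\cdot\mathit{eff}(\gamma)\le0$ for all simple cycles $\gamma$ of $\mathcal B'$. Scale it so that its largest entry is $\mathbf z(i)=1$. Every prefix of the lifted computation decomposes into simple cycles and fewer than $s$ further transitions. Hence every visited vector $\mathbf v$ satisfies

$$\mathbf v(i)\le\mathbf z\cdot\mathbf v\le db+sdb.$$

This is a fixed polynomial in $b$, so the claim follows from (G1).

*Case 2: $\mathcal B'$ is $0$-pumpable.* If $I$ were empty, inserting many copies of a positive multi-cycle into a tour of $\mathcal S$ would give a cycle with positive effect. If only one counter lay outside $I$, some cycle of $\mathcal B'$ would have positive effect, and it would project to a cycle of $\mathcal B$ with semi-positive effect. Both are impossible. So $\mathcal B$ has at least three counters, and $\mathcal B'$ has fewer counters than $\mathcal B$.

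Case 2 cannot occur for $k=2$. Under (i), $\mathcal B'$ would be a $2$-seed, and under (ii), $\mathcal B$ has at most two counters. This settles the base of the induction.

Let $k\ge3$. Since $\mathcal B'$ is not a $\kappa$-seed, it is not $\kappa^-$-pumpable. By Lemma 2, there is a proper subset $X$ of its counters such that $\mathcal B'-X$ has no non-empty $\kappa^-$-pumpable set. By Lemma 4, $\mathcal B'-X$ has no $\kappa^-$-seed. In case (ii), it also has at most $k-1$ counters. So the induction hypothesis for $k-1$ applies to it.

Put $h=C(d,k-1)\cdot s$. Along our computation, every counter of $\mathcal B'-X$ stays at most

$$g_{k-2}^{(h)}(h)\le g_{k-1}^{(3)}(h),$$

by (G2). There is at least one such counter. Since $h$ is a fixed polynomial in $b$, the claim follows from (G1). ∎

## F Proof of Lemma 6

For each $I$-component $\mathcal H$, fix a cycle $\theta_{\mathcal H}$ that uses exactly its transitions and has zero effect on $I$.

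**(a)** Every cycle of $\mathcal G[I,b]$ projects to a cycle with zero effect on $I$, which lies in one $I$-component. Grouping the cycles of a positive multi-cycle by component gives the required circulations.

Conversely, we may take the circulations to be rational. Multiply them by a large common multiple of their denominators, and add $\theta_{\mathcal H}$ to the one on $\mathcal H$. The total effect outside $I$ remains positive. Each circulation is now integral with connected support, so by Euler's theorem it forms a single cycle. These cycles have zero effect on $I$ and lift to cycles of $\mathcal G[I,b]$ for large $b$.

**(b)** Suppose that $\mathcal G[I,b]$ has a non-empty $k$-pumpable set. By (4) and Lemma 5 (i), it has a $k$-seed $\mathcal S[I',b']$. Put $J=I\cup I'$. A cycle through all transitions of $\mathcal S$ projects to a cycle of $\mathcal G$ with zero effect on $I$. So $\mathcal S$ projects into one $I$-component $\mathcal H$. The seed is then a sub-VASS of $\mathcal H[J,\max\{b,b'\}]$, which is therefore $k^-$-pumpable.

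Conversely, let $\mathcal H[J,b]$ be $k^-$-pumpable, and write $\alpha=\alpha_k(M)$. Lemma 1 with parameter $2M$ gives a route of $\mathcal H[J,b]$ with $O(\alpha)$ breaks. By repeatedly cutting at the last visit to the current state, we split each unbroken piece into $O(1)$ cycles and $O(1)$ single transitions. Omit the single transitions, which changes the effect and drop by $O(\alpha)$.

What remains projects to a sequence of $O(\alpha)$ cycles of $\mathcal H$. On the counters in $J$, each of them has zero effect and all its prefix effects lie in $[-b,b]$. Insert each cycle into its own copy of $\theta_{\mathcal H}$, and concatenate these copies in order.

The result is a path of length $O(M)$ and drop $O(\alpha)$. Its effect outside $J$ is at least $2M-O(\alpha)\ge M$ for large $M$. On $I$, all its prefix effects are bounded in absolute value by the constant $b_0=b+|\theta_{\mathcal H}|\,m_{\mathcal G}$. Starting with all stored values equal to $b_0$, the path lifts to $\mathcal G[I,2b_0]$. Hence the set of counters outside $J$ is $k$-pumpable there. ∎
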